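\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Law}{\mathcal{L}aw}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\A}{\mathcal{A}_h}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sharp total variation error of Schr\"odinger-F\"ollmer samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
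The Schr\"odinger-F\"ollmer sampler (SFS) is the Euler scheme for a diffusion that reaches a prescribed distribution on $\R^d$ at time one. Wang and Zhang (arXiv:2611.12447) recently bounded its total variation error by $\mathcal{O}(dh|\ln h|+d/M)$, where $h$ is the uniform step-size and $M$ is the number of Monte Carlo samples per drift evaluation. They assume that the density ratio of the target to a Gaussian is bounded below and has four bounded derivatives. We prove that the worst-case error over this class is of exact order
\[
\min\{\sqrt d\,h,\sqrt h\}+1/M,
\]
simultaneously in $d$, $h$ and $M$. The upper bound needs only a bounded Lipschitz gradient of the log-density ratio. If this gradient is H\"older continuous, we obtain the sharp order as well. The proof identifies the error of the output density, up to a dimension-free remainder $\mathcal{O}(h+1/M)$ in Gaussian $L^2$, as an explicit Hermite multiplier applied to the density ratio. The lower bound persists under any fixed number of bounded derivatives. It uses targets obtained from a Gaussian random field by a multiscale cutoff.
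\end{abstract}

\section{Introduction}

Many computations in statistics and physics require samples from a distribution
\[
\mu(\mathrm{d}x)\propto e^{-V(x)}\dd x,\qquad x\in\R^d,
\]
in large dimension $d$. Langevin algorithms approach $\mu$ only as time tends to infinity, so their accuracy depends on a mixing rate. The Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{Huang} instead discretizes a diffusion on $[0,1]$ whose terminal law is exactly $\mu$. With the temperature $\beta>0$ of \cite{WZ1}, this diffusion is
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=\beta\,\nabla\log Q_{\beta(1-t)}g_\beta(X_t)\dd t+\sqrt\beta\dd W_t,\qquad X_0=0.
\end{equation}
Here $Q$ is the heat semigroup and $g_\beta$ is the density of $\mu$ relative to $\mathcal N(0,\beta\mathbf I_d)$. The sampler takes $N$ Euler steps of size $h=1/N$. If the drift has no closed form, it is estimated at each step from $M$ Gaussian samples.

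The first error bounds were in the $L^2$-Wasserstein distance. Under their respective assumptions, \cite{Huang} obtained the order $\sqrt h+M^{-1/2}$, \cite{WZ1} obtained $h+M^{-1/2}$, and \cite{LWZ} obtained $h^{3/2}|\ln h|+M^{-1/2}$ for a Runge-Kutta variant. In total variation, Kaneko and Nakano \cite{KN} proved the order $\sqrt h$ for the exact drift, with a constant given by the relative Fisher information; see also Koike \cite{Koike}. The work closest to ours is that of Wang and Zhang \cite[Theorems 3.3 and 3.6]{WZ}. If $g_\beta$ is bounded below and its first four derivatives are bounded in operator norm, they show that the output $\tilde Y_1$ satisfies
\begin{equation}\label{eq:WZ}
\big\|\Law(\tilde Y_1)-\mu\big\|_{\TV}\le Cdh|\ln h|+\frac{Cd}{M}.
\end{equation}
Their conclusion names the rate $\sqrt d\,h$ as a goal for future algorithms.

Related rates are known for denoising diffusion models. Up to logarithms, Li and Yan \cite{LY} proved the order $d/N$. Jiao, Zhou and Li \cite{JZL} proved $\sqrt d/N$, again up to logarithms, under a relaxed Lipschitz condition, together with a relative entropy lower bound for Gaussian targets. These results use non-uniform schedules, compare the output with a slightly smoothed target, and charge the drift estimator its root mean square error. They leave the following question open.

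\medskip
{\it What is the exact order of the total variation error of SFS, as a function of $d$, $h$ and $M$?}
\medskip

We answer it by working with the density $\tilde g_\beta$ of the output relative to $\mathcal N(0,\beta\mathbf I_d)$. The contributions are the following.
\begin{itemize}
\item If $\nabla\log g_\beta$ is bounded, then
\[
\tilde g_\beta-g_\beta=-\A g_\beta+\mathcal O(h+1/M)\quad\text{in }L^2\big(\mathcal N(0,\beta\mathbf I_d)\big).
\]
Here $\A$ is an explicit linear operator, diagonal in the Hermite basis, and the remainder bound does not depend on $d$.
\item If $\nabla\log g_\beta$ is also Lipschitz continuous, then
\[
\big\|\Law(\tilde Y_1)-\mu\big\|_{\TV}\le C\min\{\sqrt d\,h,\sqrt h\}+\frac CM .
\]
Compared with \eqref{eq:WZ}, the logarithm is removed, $d$ becomes at most $\sqrt d$ in the first term, and the second term is dimension-free. Two derivatives replace four, and no lower bound on $g_\beta$ is needed.
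\item This order is optimal for every $d$, $h$ and $M$, even within the class of targets of \cite{WZ}. On that class, precision $\epsilon$ costs $\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ Monte Carlo samples, whereas \eqref{eq:WZ} gives $\tilde{\mathcal O}(d^2\epsilon^{-2})$.
\end{itemize}

Several ingredients have precedents. Expansions of the Euler density for smooth coefficients in fixed dimension go back to Bally and Talay \cite{BT}. Hermite expansions are an established tool for Riemann sums of stochastic integrals; see Geiss and Toivola \cite{GT}. The $1/M$ bias of self-normalized importance sampling is classical \cite{APSS}, and its use for SFS is due to \cite{WZ}. Our cutoff adapts the decomposition of a sparse random set into islands, due to G\'acs \cite{Gacs}, in the form presented in \cite[Section 9.2]{DRS}.

Section \ref{sec:setting} fixes notation and assumptions, and Section \ref{sec:results} states the results. Section \ref{sec:prelim} collects auxiliary estimates, which are used in Section \ref{sec:proofs} to prove the theorems. Section \ref{sec:example} treats Gaussian mixtures, and Section \ref{sec:conclusion} concludes. The cutoff is constructed in the appendix.

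\section{Schr\"odinger-F\"ollmer diffusion with temperatures}\label{sec:setting}

\subsection{Notation}

Let $\N=\{1,2,\dots\}$, $N\in\N$, $h=1/N$ and $t_n=nh$. Sums over $n<l$ start at $n=0$, and $0^0=1$. For vectors, matrices and higher tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Hilbert-Schmidt) norm and inner product. The operator norm always carries a subscript:
\[
\|\nabla^i\phi(x)\|_{\op}:=\sup_{\|v_1\|,\dots,\|v_i\|\le1}|\nabla^i\phi(x)(v_1,\dots,v_i)|,\qquad \|\nabla^0\phi(x)\|_{\op}:=|\phi(x)|.
\]
The process $W$ is a standard Brownian motion in $\R^d$ with natural filtration $(\mathcal F_t)$, and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. We set $\gamma_t=\mathcal N(0,t\mathbf I_d)$, with $\gamma_0=\delta_0$, and $Q_t\phi(x)=\int\phi(x+y)\gamma_t(\mathrm{d}y)$.

The norm and inner product of $L^2(\gamma_t)$ are written $\|\cdot\|_{(t)}$ and $\langle\cdot,\cdot\rangle_{(t)}$, also for tensor-valued functions. The operator $J_k^t$ is the orthogonal projection of $L^2(\gamma_t)$ onto the span of its Hermite polynomials of degree $k$. For $t=0$, $J_0^0$ is the identity and $J^0_k=0$ for $k\ge1$. As in \cite{WZ}, $\|\nu_1-\nu_2\|_{\TV}=\sup_{|\phi|\le1}|\int\phi\dd\nu_1-\int\phi\dd\nu_2|$, which is the $L^1$ distance between the densities.

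\subsection{The Schr\"odinger-F\"ollmer process and the assumptions}

\begin{assumption}\label{ass:bounded}
The density ratio $g_\beta=\mathrm{d}\mu/\mathrm{d}\gamma_\beta$ is positive and continuously differentiable, and $\|\nabla\log g_\beta\|\le L$ on $\R^d$. We write $\lambda:=\sqrt\beta L$.
\end{assumption}

The drift of \eqref{eq:sde} is
\[
f_\beta(x,t):=\beta\,\frac{Q_{\beta(1-t)}\nabla g_\beta(x)}{Q_{\beta(1-t)}g_\beta(x)} .
\]
Under Assumption \ref{ass:bounded} it is bounded by $\beta L$, and $X_1\sim\mu$; see \cite{Lehec,Huang}. Our proofs compare the sampler directly with $\mu$ and do not use $X$.

\begin{assumption}\label{ass:holder}
For some $\alpha\in[0,1]$ and $K>0$,
\[
\|\nabla\log g_\beta(x)-\nabla\log g_\beta(y)\|\le K\|x-y\|^\alpha,\qquad x,y\in\R^d .
\]
\end{assumption}

The main case is $\alpha=1$. The case $\alpha=0$ already follows from Assumption \ref{ass:bounded}, with $K=2L$.

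For comparison, suppose that $g_\beta\ge\rho>0$ and that $g_\beta$ and $\nabla g_\beta$ are $L_g$-Lipschitz. This is the condition used for well-posedness in \cite[Assumption 2.2]{WZ}. By the quotient rule, it implies both of our assumptions with $\alpha=1$, $L=L_g/\rho$ and $K=L+L^2$. In particular they hold on each class
\[
\mathcal G_p^d(L_g,\rho):=\Big\{\mu:\ g_\beta\in C^p(\R^d),\ g_\beta\ge\rho,\ \sup_x\|\nabla^ig_\beta(x)\|_{\op}\le L_g\text{ for }1\le i\le p\Big\},\qquad p\ge2.
\]
The bound \eqref{eq:WZ} was stated for $\mathcal G_4^d(L_g,\rho)$.

\section{Schr\"odinger-F\"ollmer samplers with temperatures}\label{sec:results}

The discretization error will be expressed through
\[
\RR_\alpha=\RR_\alpha(d,h):=\sqrt h\,\big(\min\{1,dh\}\big)^{\alpha/2}.
\]
Note that $h\le\RR_\alpha\le\sqrt h$ and $\RR_1=\min\{\sqrt d\,h,\sqrt h\}$.

\subsection{The sampler with exact drift}

When $f_\beta$ can be evaluated, the sampler is
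\begin{equation}\label{eq:exact}
Y_{t_{n+1}}=Y_{t_n}+hf_\beta(Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,\qquad Y_0=0.
\end{equation}

\begin{thm}[Main result: error bound with exact drift]\label{thm:exact}
Under Assumptions \ref{ass:bounded} and \ref{ass:holder}, there is a constant $C=C(\beta,L,K,\alpha)$ such that, for all $d,N\in\N$,
\[
\big\|\Law(Y_1)-\mu\big\|_{\TV}\le C\,\RR_\alpha(d,h).
\]
\end{thm}

When $\alpha=0$ or $dh\ge1$ the right-hand side is $C\sqrt h$, and this case of Theorem \ref{thm:exact} is contained in \cite[Theorem 1.1]{KN}.

\subsection{The sampler with inexact drift}

Let $\xi_{n,j}$ be independent standard Gaussian vectors, independent of $W$. As in \cite{WZ}, define
\[
\tilde f_\beta(x,t_n):=\beta\,\frac{\sum_{j=1}^M\nabla g_\beta\big(x+\sqrt{\beta(1-t_n)}\,\xi_{n,j}\big)}{\sum_{j=1}^M g_\beta\big(x+\sqrt{\beta(1-t_n)}\,\xi_{n,j}\big)}
\]
and
\begin{equation}\label{eq:inexact}
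\tilde Y_{t_{n+1}}=\tilde Y_{t_n}+h\tilde f_\beta(\tilde Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,\qquad\tilde Y_0=0 .
\end{equation}
The scheme \eqref{eq:exact} is included as the case $M=\infty$, with $\tilde f_\beta=f_\beta$ and $1/M=0$. The leading error is described by the bounded operator on $L^2(\gamma_\beta)$ given by
\begin{equation}\label{eq:A}
\A\phi:=\sum_{k\ge1}\theta_N(k)J_k^\beta\phi,\qquad \theta_l(k):=1-\frac kl\sum_{n<l}\Big(\frac nl\Big)^{k-1}\quad(k,l\in\N).
\end{equation}
Thus $\theta_l(k)$ is the error of the left Riemann sum with $l$ nodes for $\int_0^1kt^{k-1}\dd t$.

\begin{thm}[Main result: expansion and error bounds with inexact drift]\label{thm:main}
Let Assumption \ref{ass:bounded} hold, and let $d,N\in\N$ and $M\in\N\cup\{\infty\}$. Then $\tilde Y_1$ has a density $\tilde g_\beta$ relative to $\gamma_\beta$, and the following statements hold.
\begin{enumerate}
\item[(a)] With an absolute constant $C_0$,
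\[
\big\|\tilde g_\beta-g_\beta+\A g_\beta\big\|_{L^2(\gamma_\beta)}\le C_0\lambda^2e^{C_0\lambda^2}\Big(h+\frac1M\Big).
\]
Hence $\|\Law(\tilde Y_1)-\mu\|_{\TV}$ and $\|\A g_\beta\|_{L^1(\gamma_\beta)}$ differ by at most the same amount.
\item[(b)] If Assumption \ref{ass:holder} also holds, then with $C=C(\beta,L,K,\alpha)$,
\[
\big\|\Law(\tilde Y_1)-\mu\big\|_{\TV}\le\|\tilde g_\beta-g_\beta\|_{L^2(\gamma_\beta)}\le C\Big(\RR_\alpha(d,h)+\frac1M\Big).
\]
\item[(c)] If $g_\beta\in C^2(\R^d)$ and $\|\nabla^2\log g_\beta\|\le K$ in the Hilbert-Schmidt norm, then (b) holds with $h$ in place of $\RR_\alpha(d,h)$.
\end{enumerate}
\end{thm}

If $g_\beta\ge\rho$, then $\chi^2(\Law(\tilde Y_1)\,\|\,\mu)\le\rho^{-1}\|\tilde g_\beta-g_\beta\|^2_{L^2(\gamma_\beta)}$. On $\mathcal G^d_2(L_g,\rho)$, part (b) therefore bounds the $\chi^2$-divergence, and with it the relative entropy, by $C(\min\{dh^2,h\}+M^{-2})$.

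\subsection{Sharpness and complexity}

\begin{thm}[Main result: matching lower bounds]\label{thm:lower}
Fix $\beta>0$.
\begin{enumerate}
\item[(a)] Fix an integer $p\ge2$, $L_g>0$ and $\rho\in(0,1)$. There are $c,C>0$, depending only on $\beta,p,L_g,\rho$, such that for all $d,N\in\N$ and $M\in\N\cup\{\infty\}$,
\[
c\Big(\RR_1(d,h)+\frac1M\Big)\le\sup_{\mu\in\mathcal G_p^d(L_g,\rho)}\big\|\Law(\tilde Y_1)-\mu\big\|_{\TV}\le C\Big(\RR_1(d,h)+\frac1M\Big).
\]
\item[(b)] Fix $L,K>0$ and $\alpha\in[0,1]$. The same two-sided estimate holds with $\RR_\alpha$ in place of $\RR_1$ if the supremum is over all targets on $\R^d$ satisfying Assumptions \ref{ass:bounded} and \ref{ass:holder}. The constants then depend only on $\beta,L,K,\alpha$.
\end{enumerate}
\end{thm}

Solving the inequalities in (a) for $N$ and $M$ gives the cost of the sampler.

\begin{prop}
Let $\epsilon\in(0,1)$. For \eqref{eq:inexact} to have total variation error at most $\epsilon$ on all of $\mathcal G_p^d(L_g,\rho)$, it is necessary and sufficient, up to constant factors independent of $d$ and $\epsilon$, that
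\[
N\ge\min\Big\{\frac{\sqrt d}{\epsilon},\frac1{\epsilon^2}\Big\}\qquad\text{and}\qquad M\ge\frac1\epsilon .
\]
\end{prop}

The corresponding sufficient conditions in \cite[Proposition 3.7]{WZ} are $N=\tilde{\mathcal O}(d/\epsilon)$ and $M=\mathcal O(d/\epsilon)$.

\section{Preliminary results}\label{sec:prelim}

Put $g(x)=g_\beta(\sqrt\beta x)$. Then $\tilde Y/\sqrt\beta$ is the sampler at temperature one for the density ratio $g$. This change of variables preserves the distances in Section \ref{sec:results} and commutes with $\A$. It replaces $L$ by $\lambda$ and multiplies the other smoothness constants by powers of $\beta$. \emph{We therefore take $\beta=1$ in Sections \ref{sec:prelim} and \ref{sec:proofs}}, and write
\[
G_n:=Q_{1-t_n}g,\qquad f_n:=\nabla G_n/G_n,\qquad \tilde f_n:=\tilde f_\beta(\cdot,t_n),\qquad b_n:=\E[\tilde f_n]-f_n .
\]
In particular $G_N=g$ and $G_0(0)=1$. Both $f_n$ and $\tilde f_n$ are weighted averages of values of $\nabla\log g$, so their norms are at most $\lambda$. The symbol $C_\lambda$ denotes any quantity $Ce^{C\lambda^2}$ with $C$ absolute. It absorbs positive powers of $\lambda$.

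\subsection{A priori estimates for the drift and the transition kernel}

Assumption \ref{ass:bounded} is in force in this subsection.

\begin{lem}\label{lem:moment}
For $s\in[0,1]$ we have $Q_s(g^2)\le e^{\lambda^2s}(Q_sg)^2$. Consequently $\|G_n\|^2_{(t_n)}\le e^{\lambda^2}$ for $0\le n\le N$, and $\|\nabla g\|_{(1)}^2\le\lambda^2e^{\lambda^2}$.
\end{lem}

\begin{proof}
Since $g$ grows at most exponentially, $Z_r=Q_{s-r}g(x+W_r)$, $r\in[0,s]$, is a square integrable martingale. Its It\^o integrand $Q_{s-r}\nabla g(x+W_r)$ has norm at most $\lambda Z_r$. The It\^o isometry and Gronwall's inequality give $\E Z_s^2\le e^{\lambda^2s}Z_0^2$. With $x=0$ and $s=1$ this reads $\|g\|_{(1)}^2\le e^{\lambda^2}$. The remaining claims follow from Jensen's inequality and $\|\nabla g\|\le\lambda g$.
\end{proof}

The first two bounds of the next lemma are of the standard type found in \cite{APSS}. The powers of $\lambda$ will matter in the lower bound.

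\begin{lem}\label{lem:mc}
Let $x\in\R^d$, $n<N$ and $y=x+\sqrt{1-t_n}\,\xi$ with $\xi\sim\gamma_1$. Then
\[
\E\|\tilde f_n(x)-f_n(x)\|^2\le\frac{C_\lambda\lambda^2}M,\qquad \|b_n(x)\|\le\frac{C_\lambda\lambda^2}M,
\]
and
\begin{equation}\label{eq:bias}
\Big\|b_n(x)+\frac{\Cov(g(y),\nabla g(y))}{M\,G_n(x)^2}\Big\|\le\frac{C_\lambda\lambda^3}M .
\end{equation}
\end{lem}

\begin{proof}
We may assume $M<\infty$. Let $U=g(y)/G_n(x)$ and $D=U\,(\nabla\log g(y)-f_n(x))$, so that $\E U=1$ and $\E D=0$. Let $\bar U$ and $\bar D$ be their averages over the $M$ samples. By Lemma \ref{lem:moment},
\[
\E(1-\bar U)^2\le\frac{e^{\lambda^2}-1}M\le\frac{\lambda^2e^{\lambda^2}}M,\qquad \E\|\bar D\|^2\le\frac{4\lambda^2e^{\lambda^2}}M .
\]
The error $z=\tilde f_n(x)-f_n(x)$ equals $\bar D/\bar U$. Thus
\begin{equation}\label{eq:z}
z=\bar D+(1-\bar U)z,\qquad\|z\|\le2\lambda,
\end{equation}
which gives the first bound. Taking expectations gives $b_n(x)=\E[(1-\bar U)z]$, and the second bound follows from the Cauchy-Schwarz inequality. Substituting \eqref{eq:z} once more, we get
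\[
b_n(x)=-M^{-1}\Cov(U,D)+\E[(1-\bar U)^2z].
\]
Since $\Cov(U,D)=G_n(x)^{-2}\Cov(g(y),\nabla g(y))-f_n(x)\operatorname{Var}(U)$, the left-hand side of \eqref{eq:bias} is at most $3\lambda^3e^{\lambda^2}/M$.
\end{proof}

Let $\mathcal E(a,y)=\exp(\langle a,y\rangle-h\|a\|^2/2)$, which is the density of $\mathcal N(ha,h\mathbf I_d)$ relative to $\gamma_h$. The Monte Carlo samples are renewed at every step, so $\tilde Y$ is a Markov chain. Given $\tilde Y_{t_n}=x$, its next increment has density
\[
\Gamma_n(x,y):=\E\big[\mathcal E(\tilde f_n(x),y)\big]
\]
relative to $\gamma_h(\mathrm{d}y)$. Define $\varrho$ by
\begin{equation}\label{eq:rho}
\mathcal E(a,y)=1+\langle a,y\rangle+\tfrac12\langle a\otimes a,\,y\otimes y-h\mathbf I_d\rangle+\varrho(a,y).
\end{equation}

\begin{lem}\label{lem:kernel}
For all $x\in\R^d$ and $n<N$,
\begin{align*}
\|\Gamma_n(x,\cdot)-1\|_{(h)}^2&\le e^{\lambda^2h}-1,\\
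\|\varrho(f_n(x),\cdot)\|^2_{(h)}&\le C_\lambda\lambda^6h^3,\\
\|\Gamma_n(x,\cdot)-\mathcal E(f_n(x),\cdot)\|^2_{(h)}&\le C_\lambda\lambda^4h/M^2 .
\end{align*}
Each of the three functions has mean zero under $\gamma_h$.
\end{lem}

\begin{proof}
The first three terms on the right of \eqref{eq:rho} are the Hermite components of degrees $0,1,2$, and $\|J_k^h\mathcal E(a,\cdot)\|_{(h)}^2=(h\|a\|^2)^k/k!$. This gives the claim about the means, the second bound and, by Jensen's inequality, the first bound.

For the third, let $\|a\|\le\lambda$ and $z\in\R^d$. The first two derivatives of $\mathcal E(a,y)$ with respect to $a$ in the direction $z$ are $S\mathcal E$ and $(S^2-s^2)\mathcal E$, where $S=\langle z,y-ha\rangle$ and $s^2=h\|z\|^2$. We have
\[
\mathcal E(a,y)^2\gamma_h(\mathrm{d}y)=e^{h\|a\|^2}\mathcal N(2ha,h\mathbf I_d)(\mathrm{d}y).
\]
Under the last Gaussian law, $S$ has variance $s^2$ and mean $h\langle a,z\rangle$, of modulus at most $\lambda s$. So the two derivatives have $L^2(\gamma_h)$ norms at most $C_\lambda\sqrt h\|z\|$ and $C_\lambda h\|z\|^2$. Apply Taylor's formula on the segment from $f_n(x)$ to $\tilde f_n(x)$, which lies in the ball of radius $\lambda$, and average over the samples. Minkowski's inequality gives
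\[
\|\Gamma_n(x,\cdot)-\mathcal E(f_n(x),\cdot)\|_{(h)}\le C_\lambda\sqrt h\,\|b_n(x)\|+C_\lambda h\,\E\|\tilde f_n(x)-f_n(x)\|^2 .
\]
Lemma \ref{lem:mc} completes the proof.
\end{proof}

\subsection{Hermite expansions and regularization estimates}

We use the following standard identity.

\begin{lem}\label{lem:hermite}
Let $0\le t<T$, $0\le j\le k$ and $\phi,\psi\in L^2(\gamma_T)$. Then $\nabla^jQ_{T-t}\phi\in L^2(\gamma_t)$ and
\[
\big\langle J^t_{k-j}\nabla^jQ_{T-t}\phi,\,J^t_{k-j}\nabla^jQ_{T-t}\psi\big\rangle_{(t)}=\frac{k!}{(k-j)!}\,\frac{t^{k-j}}{T^k}\,\big\langle J_k^T\phi,J_k^T\psi\big\rangle_{(T)} .
\]
The identity also holds for $t=T$ if $\phi,\psi\in C^j$ and their derivatives up to order $j$ lie in $L^2(\gamma_T)$.
\end{lem}

\begin{proof}
For multi-indices $\nu$, define $H_\nu$ by $e^{\langle a,x\rangle-t\|a\|^2/2}=\sum_\nu a^\nu H_\nu(x,t)/\nu!$. These polynomials are orthogonal in $L^2(\gamma_t)$, with squared norms $\nu!\,t^{|\nu|}$. They satisfy $Q_{T-t}H_\nu(\cdot,T)=H_\nu(\cdot,t)$ and $\partial_iH_\nu=\nu_iH_{\nu-\mathbf e_i}$, where $\mathbf e_i$ is the $i$-th unit vector. This proves the identity for polynomials. For $t<T$ it extends by density, because the coefficients are bounded in $k$ and $\phi\mapsto\nabla^jQ_{T-t}\phi(x)$ is continuous on $L^2(\gamma_T)$ for each $x$. For $t=T$, Gaussian integration by parts shows that the Hermite series may be differentiated term by term.
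\end{proof}

The left Riemann sum of an increasing function is at most the integral. The difference is at most the mesh times the total increase of the function. Therefore
\begin{equation}\label{eq:riemann}
h\sum_{n<l}t_n^{k-2}\le\frac{t_l^{k-1}}{k-1}\quad(k\ge2),\qquad \theta_l(1)=0,\qquad0\le\theta_l(k)\le\min\{1,k/l\}.
\end{equation}

\begin{lem}\label{lem:A}
Let $\phi\in C^1(\R^d)$ with $\phi,\nabla\phi\in L^2(\gamma_1)$. For every square integrable $\mathcal F_{1-h}$-measurable vector $\zeta$,
\begin{equation}\label{eq:A1}
\|\A\phi\|_{(1)}^2\le4h\,\E\|\nabla\phi(W_1)-\zeta\|^2 .
\end{equation}
If in addition $\phi\in C^2(\R^d)$ and $\nabla^2\phi\in L^2(\gamma_1)$, then
\begin{equation}\label{eq:A2}
\|\A\phi\|_{(1)}\le\sqrt2\,h\,\|\nabla^2\phi\|_{(1)} .
\end{equation}
\end{lem}

\begin{proof}
For $k\ge2$, \eqref{eq:riemann} and the inequality $1-e^{-u}\ge\frac12\min\{1,u\}$ give
\[
\theta_N(k)^2\le2hk\min\{1,h(k-1)\}\le4hk\big(1-(1-h)^{k-1}\big).
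\]
By Lemma \ref{lem:hermite}, $\|\A\phi\|_{(1)}^2\le4h\big(\|\nabla\phi\|_{(1)}^2-\|\nabla Q_h\phi\|_{(1-h)}^2\big)$. The bracket equals $\E\|\nabla\phi(W_1)-\E[\nabla\phi(W_1)|\mathcal F_{1-h}]\|^2$, and \eqref{eq:A1} follows. The bound \eqref{eq:A2} follows in the same way from $\theta_N(k)^2\le2h^2k(k-1)$.
\end{proof}

The quadratic term in \eqref{eq:rho} leads to the martingale
\begin{equation}\label{eq:I1}
I_{1,l}:=\frac12\sum_{n<l}\big\langle\Xi_n(W_{t_n}),\,\Delta W_n\otimes\Delta W_n-h\mathbf I_d\big\rangle,\qquad\Xi_n:=G_n\,f_n\otimes f_n .
\end{equation}
Its $L^2$ norm is in general of order $\sqrt h$. Conditioning on the endpoint gains a second factor $\sqrt h$, without a logarithm and uniformly in $d$.

\begin{lem}\label{lem:quadratic}
Under Assumption \ref{ass:bounded}, $\big\|\E[I_{1,l}\,|\,W_{t_l}]\big\|_{L^2(\Omega)}\le C_\lambda\lambda^2h$ for $1\le l\le N$.
\end{lem}

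\begin{proof}
Let $T=t_l$, let $\phi$ be a polynomial, and put $u_n=Q_{T-t_n}\phi$. Conditioning on $\mathcal F_{t_{n+1}}$ and integrating by parts twice in $\Delta W_n$ gives
\[
\E[I_{1,l}\,\phi(W_T)]=\frac{h^2}2\sum_{n<l}\langle\Xi_n,\nabla^2u_n\rangle_{(t_n)} .
\]
Expand each inner product in Hermite components and apply the Cauchy-Schwarz inequality jointly in the degree and in $n$. This yields $|\E[I_{1,l}\,\phi(W_T)]|\le\frac h2\sqrt{P_1P_2}$, where
\[
P_1=h\sum_{n<l}\sum_{k\ge2}(k-1)\|J_{k-2}^{t_n}\Xi_n\|_{(t_n)}^2,\qquad
P_2=h\sum_{n<l}\sum_{k\ge2}\frac{\|J_{k-2}^{t_n}\nabla^2u_n\|_{(t_n)}^2}{k-1}.
\]
By Lemma \ref{lem:hermite} and \eqref{eq:riemann},
\[
P_2=\sum_{k\ge2}\frac{k}{T^k}\Big(h\sum_{n<l}t_n^{k-2}\Big)\|J_k^T\phi\|_{(T)}^2\le\frac2T\|\phi\|_{(T)}^2 .
\]
The same two facts give
\begin{equation}\label{eq:energy}
h\sum_{n<N}\|\nabla^2G_n\|_{(t_n)}^2\le\sum_{k\ge2}k\|J_k^1g\|_{(1)}^2\le\|\nabla g\|_{(1)}^2\le\lambda^2e^{\lambda^2}.
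\end{equation}
Next, $\|\Xi_n\|\le\lambda^2G_n$. Differentiating $\Xi_n=\nabla G_n\otimes\nabla G_n/G_n$ gives $\|\nabla\Xi_n\|\le2\lambda\|\nabla^2G_n\|+\lambda^3G_n$. Hence, by Lemmas \ref{lem:hermite} and \ref{lem:moment}, \eqref{eq:energy} and $t_n\le T$,
\[
P_1=h\sum_{n<l}\Big(\|\Xi_n\|_{(t_n)}^2+t_n\|\nabla\Xi_n\|_{(t_n)}^2\Big)\le T(9\lambda^4+2\lambda^6)e^{\lambda^2}.
\]
Thus $|\E[I_{1,l}\,\phi(W_T)]|\le C_\lambda\lambda^2h\|\phi\|_{(T)}$. Polynomials are dense in $L^2(\gamma_T)$, so the claim follows.
\end{proof}

\subsection{Smooth oscillating functions in high dimension}

In view of \eqref{eq:A2}, an error of order $\sqrt d\,h$ requires a Hessian of Hilbert-Schmidt norm of order $\sqrt d$. The function $d^{-1}\sum_i\cos(\sqrt d\,x_i)$ has such a Hessian, but the operator norm of its third derivative is of order $\sqrt d$. To keep $p$ derivatives bounded we use a random function.

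Let $F$ be the smooth centered stationary Gaussian field on $\R^m$ with covariance
\[
\E[F(x)F(y)]=e^{-\|x-y\|^2/2}.
\]
It can be realized as $F(x)=e^{-\|x\|^2/2}\sum_\nu Z_\nu x^\nu/\sqrt{\nu!}$ with independent standard normal $Z_\nu$. The next lemma, proved in Appendix \ref{app:cutoff}, removes the regions where the derivatives of $F$ are atypically large.

\begin{lem}\label{lem:cutoff}
For every integer $p\ge2$ and every $\delta>0$ there is $A_*=A_*(p,\delta)$ with the following property. For every $m\in\N$ there is a jointly measurable random field $\Theta\ge0$ with $\sup_x\E[\Theta(x)^2]\le\delta^2$ such that, for almost every realization, some $\hat F\in C^\infty(\R^m)$ satisfies, for all $x\in\R^m$,
\[
\max_{0\le i\le p}\|\nabla^i\hat F(x)\|_{\op}\le A_*\sqrt m,\qquad\max_{0\le i\le2}\|\nabla^i(F-\hat F)(x)\|\le\Theta(x).
\]
\end{lem}

\begin{prop}\label{prop:w}
For every integer $p\ge2$ there is $c_1=c_1(p)>0$ such that the following holds. For all $d,N\in\N$ and $\alpha\in[0,1]$, there is $w\in C^\infty(\R^d)$ with $\|\A w\|_{L^1(\gamma_1)}\ge c_1\RR_\alpha(d,h)$ and
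\begin{equation}\label{eq:w}
\begin{gathered}
|w|\le1,\qquad\|\nabla w\|\le1,\qquad\|\nabla w(x)-\nabla w(y)\|\le2\|x-y\|^\alpha,\\
\text{and, if }\alpha=1,\qquad\|\nabla^iw\|_{\op}\le1\quad\text{for }1\le i\le p.
\end{gathered}
\end{equation}
\end{prop}

\begin{proof}
Let $m=\min\{d,N\}$, so that $mh=\min\{1,dh\}$. A function of the first $m$ coordinates has the same Hermite expansion on $\R^m$ and on $\R^d$, so we work on $\R^m$. Put $\sigma=1$ if $\alpha=1$, and $\sigma=(mh)^{-1/2}$ otherwise. In both cases $\sigma\ge1$ and $\tau:=1/(m\sigma^2)\in[h,1]$. Write $F_\sigma(x)=F(\sigma x)$, and define $\hat F_\sigma$ and $\Theta_\sigma$ likewise.

Let $a_k=\E\|J_k^1F_\sigma\|_{(1)}^2$. By Lemma \ref{lem:hermite}, with independent $\xi,\xi'\sim\gamma_1$,
\[
\Phi(t):=\sum_{k\ge0}a_kt^k=\E\|Q_{1-t}F_\sigma\|_{(t)}^2=\E e^{-\sigma^2(1-t)\|\xi-\xi'\|^2/2}=\big(1+2\sigma^2(1-t)\big)^{-m/2}.
\]
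The function $\Phi''$ is positive on $[0,1]$. On $[1-\tau,1]$ it is at least
\[
m(m+2)\sigma^4(1+2/m)^{-m/2-2}\ge\frac{m^3\sigma^4}{e(m+2)}\ge\frac{m^2\sigma^4}9 .
\]
This interval contains $\lfloor\tau/h\rfloor\ge\tau/(2h)$ grid intervals. Therefore, by \eqref{eq:A},
\begin{align*}
\E\langle\A F_\sigma,F_\sigma\rangle_{(1)}&=\Phi(1)-\Phi(0)-h\sum_{n<N}\Phi'(t_n)\\
&=\sum_{n<N}\int_{t_n}^{t_{n+1}}(t_{n+1}-s)\Phi''(s)\dd s\ \ge\ \frac\tau{2h}\cdot\frac{h^2}2\cdot\frac{m^2\sigma^4}9=\frac{m\sigma^2h}{36}.
\end{align*}
Gaussian integration by parts gives $\E[F_\sigma(y)\sin F_\sigma(x)]=e^{-1/2}\E[F_\sigma(y)F_\sigma(x)]$. Integrate this against $H(x)H(y)\gamma_1(\mathrm{d}x)\gamma_1(\mathrm{d}y)$ for each orthonormal Hermite polynomial $H$ of degree $k\ge1$, and sum with the weights $\theta_N(k)$. We obtain
\[
\E\|\A F_\sigma\|_{L^1(\gamma_1)}\ge\E\langle\A F_\sigma,\sin F_\sigma\rangle_{(1)}=e^{-1/2}\,\E\langle\A F_\sigma,F_\sigma\rangle_{(1)}\ge\frac{m\sigma^2h}{60}.
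\]

Now apply Lemma \ref{lem:cutoff} with $\delta=1/200$. By \eqref{eq:A2}, for almost every realization,
\[
\|\A\hat F_\sigma\|_{L^1(\gamma_1)}\ge\|\A F_\sigma\|_{L^1(\gamma_1)}-\sqrt2\,h\sigma^2\|\Theta_\sigma\|_{(1)} .
\]
The right-hand side is a random variable with mean at least $m\sigma^2h/120$. Fix a realization for which the inequality holds and the right-hand side is at least this large. Set
\[
w:=\frac{\hat F_\sigma}{A_*\sqrt m\,\sigma^{1+\alpha}} .
\]
Then $\|\A w\|_{L^1(\gamma_1)}\ge\sigma^{1-\alpha}\sqrt m\,h/(120A_*)=\RR_\alpha/(120A_*)$. Moreover $\|\nabla^iw\|_{\op}\le\sigma^{i-1-\alpha}$ for $0\le i\le p$. In particular $\|\nabla w(x)-\nabla w(y)\|\le\sigma^{-\alpha}\min\{2,\sigma\|x-y\|\}\le2\|x-y\|^\alpha$, and \eqref{eq:w} holds.
\end{proof}

\section{Proofs of Theorems \ref{thm:exact}, \ref{thm:main} and \ref{thm:lower}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
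\emph{Step 1: a formula for the density.} Let $\tilde G_0=1$, and define $\tilde G_{n+1}$ by
\[
\tilde G_{n+1}(W_{t_{n+1}})=\E\big[\tilde G_n(W_{t_n})\Gamma_n(W_{t_n},\Delta W_n)\,\big|\,W_{t_{n+1}}\big].
\]
By induction, $\tilde G_n$ is the density of $\tilde Y_{t_n}$ relative to $\gamma_{t_n}$. It lies in $L^2(\gamma_{t_n})$ by Lemma \ref{lem:kernel}. In the random variables below, $\tilde G_n$, $G_n$, $\nabla G_n$ and $f_n$ are evaluated at $W_{t_n}$, and $\Gamma_n$ at $(W_{t_n},\Delta W_n)$.

Fix $1\le l\le N$ and $T=t_l$. For a bounded measurable $\phi$ and $u_n=Q_{T-t_n}\phi$, the Markov property gives
\[
\E u_{n+1}(\tilde Y_{t_{n+1}})-\E u_n(\tilde Y_{t_n})=\E\big[\tilde G_n(\Gamma_n-1)\phi(W_T)\big],\qquad n<l .
\]
Since $u_0(0)=\E\phi(W_T)$ and $\phi$ is arbitrary, summation over $n$ yields
\begin{equation}\label{eq:duhamel}
\tilde G_l(W_T)=1+\E\Big[\sum_{n<l}\tilde G_n(\Gamma_n-1)\,\Big|\,W_T\Big].
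\end{equation}
By \eqref{eq:rho}, the sum in \eqref{eq:duhamel} equals $I_{0,l}+I_{1,l}+I_{2,l}+I_{3,l}+I_{4,l}$, where $I_{1,l}$ is given by \eqref{eq:I1} and
\begin{align*}
I_{0,l}&=\sum_{n<l}\langle\nabla G_n,\Delta W_n\rangle,&
I_{2,l}&=\sum_{n<l}G_n\,\varrho(f_n,\Delta W_n),\\
I_{3,l}&=\sum_{n<l}G_n\big(\Gamma_n-\mathcal E(f_n,\Delta W_n)\big),&
I_{4,l}&=\sum_{n<l}(\tilde G_n-G_n)(\Gamma_n-1).
\end{align*}

\emph{Step 2: the leading term.} Let now $\phi$ be a polynomial. Since $G_n=Q_{T-t_n}G_l$, integration by parts and Lemma \ref{lem:hermite} give
\[
\E[I_{0,l}\,\phi(W_T)]=h\sum_{n<l}\langle\nabla G_n,\nabla u_n\rangle_{(t_n)}=\sum_{k\ge1}\big(1-\theta_l(k)\big)\langle J_k^TG_l,J_k^T\phi\rangle_{(T)} .
\]
Because $J_0^TG_l=1$, this means that
\[
1+\E[I_{0,l}\,|\,W_T]=(G_l-\Psi_l)(W_T),\qquad\Psi_l:=\sum_{k\ge2}\theta_l(k)J_k^TG_l .
\]
Note that $\Psi_N=\A g$, and put $\Psi_0=0$. With $e_l:=\tilde G_l-G_l$, formula \eqref{eq:duhamel} becomes
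\begin{equation}\label{eq:error}
(e_l+\Psi_l)(W_T)=\E[I_{1,l}+I_{2,l}+I_{3,l}+I_{4,l}\,|\,W_T].
\end{equation}
Although $\Psi_N$ can be much larger than $h$, the $\Psi_l$ are of order $h$ on average over time. Indeed, Lemma \ref{lem:hermite} and $\theta_l(k)\le kh/t_l$ give $\|\Psi_l\|_{(t_l)}^2\le h^2\sum_{k\ge2}k^2t_l^{k-2}\|J_k^1g\|_{(1)}^2$. Hence, by \eqref{eq:riemann},
\begin{equation}\label{eq:Psi}
h\sum_{n<N}\|\Psi_n\|_{(t_n)}^2\le h^2\sum_{k\ge2}\frac{k^2}{k-1}\|J_k^1g\|_{(1)}^2\le2h^2\|\nabla g\|_{(1)}^2\le C_\lambda\lambda^2h^2 .
\end{equation}

\emph{Step 3: the remainder.} By Lemma \ref{lem:kernel}, each of $I_{2,l}$, $I_{3,l}$ and $I_{4,l}$ is a sum of martingale differences. Put $q=e^{\lambda^2h}-1\le\lambda^2e^{\lambda^2}h$. Orthogonality and Lemmas \ref{lem:moment} and \ref{lem:kernel} give
\[
\E I_{2,l}^2\le C_\lambda\lambda^6h^2,\qquad\E I_{3,l}^2\le\frac{C_\lambda\lambda^4}{M^2},\qquad\E I_{4,l}^2\le q\sum_{n<l}\|e_n\|_{(t_n)}^2 .
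\]
Let $\delta_l=\|e_l+\Psi_l\|_{(t_l)}$, so that $\delta_0=0$ and $\|e_n\|_{(t_n)}^2\le2\delta_n^2+2\|\Psi_n\|_{(t_n)}^2$. Inserting these bounds, Lemma \ref{lem:quadratic} and \eqref{eq:Psi} into \eqref{eq:error}, we find
\[
\delta_l^2\le C_\lambda\lambda^4\Big(h+\frac1M\Big)^2+4q\sum_{n<l}\delta_n^2 .
\]
Since $(1+4q)^N\le(1+q)^{4N}=e^{4\lambda^2}$, the discrete Gronwall inequality yields $\delta_l\le C_\lambda\lambda^2(h+1/M)$ for all $l\le N$. The case $l=N$ is part (a). Together with \eqref{eq:Psi}, we also obtain
\begin{equation}\label{eq:average}
\Big(h\sum_{n<N}\|e_n\|_{(t_n)}^2\Big)^{1/2}\le C_\lambda\Big(\lambda h+\frac{\lambda^2}M\Big).
\end{equation}

\emph{Step 4: parts (b) and (c).} In view of (a) and $h\le\RR_\alpha$, it remains to bound $\|\A g\|_{(1)}$. If $dh\ge1$, then \eqref{eq:A1} with $\zeta=0$ gives $\|\A g\|_{(1)}\le C_\lambda\lambda\sqrt h=C_\lambda\lambda\RR_\alpha$.

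If $dh<1$, let $\psi=\nabla\log g$, $Z=Q_hg(W_{1-h})$ and $\zeta=Z\psi(W_{1-h})$. Then
\[
\nabla g(W_1)-\zeta=\big(g(W_1)-Z\big)\psi(W_1)+Z\big(\psi(W_1)-\psi(W_{1-h})\big).
\]
Lemma \ref{lem:moment} gives $\E(g(W_1)-Z)^2\le q\,\E Z^2\le C_\lambda\lambda^2h$. The increment $\Delta W_{N-1}$ is independent of $Z$, and $\E\|\Delta W_{N-1}\|^{2\alpha}\le(dh)^\alpha$. So \eqref{eq:A1} gives
\[
\|\A g\|_{(1)}\le C_\lambda\big(\lambda^2h+K\sqrt h\,(dh)^{\alpha/2}\big)\le C_\lambda(\lambda^2+K)\RR_\alpha .
\]
This proves (b). In case (c) we have $\|\nabla^2g\|\le(K+\lambda^2)g$, and \eqref{eq:A2} gives $\|\A g\|_{(1)}\le C_\lambda(K+\lambda^2)h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $M=\infty$ in Theorem \ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds follow from Theorem \ref{thm:main}(b). We prove the two lower bounds together, taking $\alpha=1$ in part (a) and $p=2$ in part (b). For $w$ satisfying \eqref{eq:w} and $0<\kappa\le1/4$, consider the density ratio
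\begin{equation}\label{eq:g}
g=1+\kappa\Big(w-\int w\dd\gamma_1\Big).
\end{equation}
It satisfies $|g-1|\le2\kappa\le1/2$, and Assumption \ref{ass:bounded} holds with $\lambda=2\kappa$. Also
\[
\|\nabla\log g(x)-\nabla\log g(y)\|\le4\kappa\|x-y\|^\alpha+4\kappa^2\min\{2,\|x-y\|\}\le6\kappa\|x-y\|^\alpha,
\]
and for $\alpha=1$ we have $\|\nabla^ig\|_{\op}\le\kappa$, $1\le i\le p$. So there is $\kappa_0\in(0,1/4]$, depending only on the fixed parameters, such that the target lies in the required class whenever $\kappa\le\kappa_0$. Since $\lambda\le1/2$, every $C_\lambda$ is now bounded by an absolute constant. Recall that the total variation error equals $\|e_N\|_{L^1(\gamma_1)}$.

\emph{Step 1: a target that detects the discretization.} Take $w$ from Proposition \ref{prop:w}. Since $\A g=\kappa\A w$, Theorem \ref{thm:main}(a) gives, with an absolute constant $C_1$,
\begin{equation}\label{eq:low1}
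\|e_N\|_{L^1(\gamma_1)}\ge c_1\kappa\RR_\alpha-C_1\kappa^2\Big(h+\frac1M\Big).
\end{equation}

\emph{Step 2: a target that detects the Monte Carlo bias.} Take instead $w(x)=\sin(x_1+\pi/4)$, which satisfies \eqref{eq:w}. From \eqref{eq:inexact},
\[
\E\tilde Y_1=h\sum_{n<N}\int\tilde G_n(f_n+b_n)\dd\gamma_{t_n}.
\]
On the other hand, $\int x\dd\mu=\int\nabla g\dd\gamma_1=\int G_nf_n\dd\gamma_{t_n}$ for every $n$. Subtracting,
\begin{equation}\label{eq:mean}
\int x\,e_N\dd\gamma_1=h\sum_{n<N}\int e_n(f_n+b_n)\dd\gamma_{t_n}+h\sum_{n<N}\int G_nb_n\dd\gamma_{t_n}.
\end{equation}
Since $\|f_n+b_n\|\le2\kappa$, the first term on the right has norm at most $C(\kappa^2h+\kappa^3/M)$, by \eqref{eq:average}.

For the second term, let $s=1-t_n$ and $y=x+\sqrt s\,\xi$. By \eqref{eq:bias} and $|G_n-1|\le2\kappa$, the first coordinate of $G_n(x)b_n(x)$ differs by at most $C\kappa^3/M$ from
\[
-\frac{\kappa^2}M\Cov\big(w(y),\partial_1w(y)\big)=\frac{\kappa^2}{2M}\big(e^{-s}-e^{-2s}\big)\cos(2x_1).
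\]
The integral of this expression under $\gamma_{t_n}$ is $\frac{\kappa^2}{2M}(e^{-1-t_n}-e^{-2})$. By monotonicity,
\[
\frac h2\sum_{n<N}\big(e^{-1-t_n}-e^{-2}\big)\ge\frac12\int_0^1\big(e^{-1-t}-e^{-2}\big)\dd t=\frac{e-2}{2e^2}=:c_2>0 .
\]
Thus \eqref{eq:mean} gives, with an absolute constant $C_2$,
\begin{equation}\label{eq:low2}
\int x_1e_N\dd\gamma_1\ge\frac{\kappa^2}M(c_2-C_2\kappa)-C_2\kappa^2h .
\end{equation}

\emph{Step 3: choice of the target.} Put $c_3=c_2/(4C_2)$. Suppose first that $\RR_\alpha>c_3/M$, which includes the case $M=\infty$. Then
\[
h+1/M\le\RR_\alpha+1/M\le(1+1/c_3)\RR_\alpha .
\]
Use the target of Step 1 with $\kappa=\min\{\kappa_0,\,c_1/(2C_1(1+1/c_3))\}$. By \eqref{eq:low1}, the error is at least $c_1\kappa\RR_\alpha/2\ge c(\RR_\alpha+1/M)$.

Suppose next that $\RR_\alpha\le c_3/M$, so that $h\le c_3/M$. Use the target of Step 2 with $\kappa=\min\{\kappa_0,c_3\}$. By \eqref{eq:low2} and H\"older's inequality,
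\[
\frac{c_2\kappa^2}{2M}\le\int x_1e_N\dd\gamma_1\le3^{1/4}\,\|e_N\|_{L^1(\gamma_1)}^{1/2}\,\|e_N\|_{(1)}^{1/2}.
\]
Theorem \ref{thm:main}(a) and \eqref{eq:A2} give $\|e_N\|_{(1)}\le\sqrt2\,\kappa h+C_1\kappa^2(h+1/M)\le C/M$. Hence $\|e_N\|_{L^1(\gamma_1)}\ge c'/M\ge c(\RR_\alpha+1/M)$. In both cases $c$ depends only on the fixed parameters.
\end{proof}

\section{An example: Gaussian mixture distributions}\label{sec:example}

Let $\mu=\int\mathcal N(z,\beta\mathbf I_d)\,\nu(\mathrm{d}z)$, where $\nu$ is any probability measure on the ball $\{\|z\|\le R\}$. Then
\[
g_\beta(x)=\int\exp\Big(\frac{\langle x,z\rangle}\beta-\frac{\|z\|^2}{2\beta}\Big)\nu(\mathrm{d}z).
\]
Unless $\nu=\delta_0$, this function grows exponentially in some direction, so \eqref{eq:WZ} does not apply. The gradient and Hessian of $\log g_\beta$ are the mean and covariance of $z/\beta$ under an exponential tilt of $\nu$. Hence $\|\nabla\log g_\beta\|\le R/\beta$ and $\|\nabla^2\log g_\beta\|\le\operatorname{tr}\nabla^2\log g_\beta\le R^2/\beta^2$. Theorem \ref{thm:main}(c) gives
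\[
\big\|\Law(\tilde Y_1)-\mu\big\|_{\TV}\le C(R,\beta)\Big(h+\frac1M\Big),
\]
for any dimension and any number of mixture components.

\section{Conclusion and future work}\label{sec:conclusion}

On the class of targets considered in \cite{WZ}, the worst-case total variation error of SFS is of order $\min\{\sqrt d\,h,\sqrt h\}+1/M$. Two bounded derivatives suffice for this order, and no fixed number of further derivatives improves it. For an individual target with bounded $\nabla\log g_\beta$, the error equals $\|\A g_\beta\|_{L^1(\gamma_\beta)}$ up to a dimension-free $\mathcal O(h+1/M)$.

The lower bounds concern the schemes \eqref{eq:exact} and \eqref{eq:inexact} on the uniform grid, and the target that attains them may depend on $d$, $N$ and $M$. The constants in the upper bounds grow exponentially in $\beta L^2$, and we have not tried to optimize this dependence. Targets with unbounded $\nabla\log g_\beta$, such as those given by double-well potentials, are not covered. It would be useful to extend the expansion to them.

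\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.}, 32:405--431, 2017.

\bibitem{BT} V.~Bally and D.~Talay. The law of the Euler scheme for stochastic differential equations: II. Convergence rate of the density. \emph{Monte Carlo Methods Appl.}, 2:93--128, 1996.

\bibitem{DRS} B.~Durand, A.~Romashchenko, and A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78:731--764, 2012. arXiv:0910.2415.

\bibitem{Gacs} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.}, 103:45--267, 2001.

\bibitem{GT} S.~Geiss and A.~Toivola. Weak convergence of error processes in discretizations of stochastic integrals and Besov spaces. \emph{Bernoulli}, 15:925--954, 2009.

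\bibitem{Huang} J.~Huang, Y.~Jiao, L.~Kang, X.~Liao, J.~Liu, and Y.~Liu. Schr\"odinger-F\"ollmer sampler. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem{JZL} Y.~Jiao, Y.~Zhou, and G.~Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.

\bibitem{KN} T.~Kaneko and Y.~Nakano. Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities. arXiv:2611.02542.

\bibitem{Koike} Y.~Koike. Connections between the F\"ollmer process and the denoising diffusion probabilistic model. arXiv:2605.18040.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.

\bibitem{LY} G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

\bibitem{LWZ} H.~Lin, X.~Wang, and X.~Zhang. Accelerated Schr\"odinger-F\"ollmer samplers. arXiv:2605.26800.

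\bibitem{WZ1} X.~Wang and X.~Zhang. Multimodal sampling via Schr\"odinger-F\"ollmer samplers with temperatures. arXiv:2512.23965.

\bibitem{WZ} X.~Wang and X.~Zhang. Total variation error bounds for Schr\"odinger-F\"ollmer samplers. arXiv:2611.12447.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:cutoff}}\label{app:cutoff}

In this appendix $C$ denotes constants that depend only on $p$. We use two facts about separable, almost surely bounded, centered Gaussian processes \cite[Theorems 2.1.1 and 2.2.3]{AT}.
\begin{itemize}
\item Borell-TIS inequality: if $\E Z_a^2\le v$ for all $a$, then $\PP(\sup Z\ge\E\sup Z+u)\le e^{-u^2/(2v)}$ for $u>0$.
\item Sudakov-Fernique inequality: if $\E(Z_a-Z_b)^2\le\E(Z'_a-Z'_b)^2$ for all $a,b$, then $\E\sup Z\le\E\sup Z'$.
\end{itemize}

\medskip\noindent\emph{Step 1: local bounds.} A \emph{jet variable at $x$} is a variable $\pm\nabla^iF(x)(v_1,\dots,v_i)$ with $0\le i\le p$ and $\|v_1\|,\dots,\|v_i\|\le1$. The supremum of the jet variables at $x$ is
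\[
\Lambda(x):=\max_{0\le i\le p}\|\nabla^iF(x)\|_{\op}.
\]
A derivative of $e^{-\|z\|^2/2}$ in directions $v_1,\dots,v_n$ equals $e^{-\|z\|^2/2}$ times a polynomial in the numbers $\langle v_a,v_b\rangle$ and $\langle v_a,z\rangle$. This polynomial depends only on $n$. So, uniformly in $m$, the derivatives of order at most $2p+2$ have operator norm at most $Ce^{-\|z\|}$. In particular,
\begin{equation}\label{eq:cov}
|\E[ZZ']|\le Ce^{-\|x-y\|}\quad\text{for jet variables $Z$ at $x$ and $Z'$ at $y$.}
\end{equation}
For the same reason, $(x,v_1,\dots,v_i)\mapsto\nabla^iF(x)(v_1,\dots,v_i)$ is a $C$-Lipschitz map from a product of $i+1$ unit balls into $L^2(\Omega)$. Compare this process with $a\mapsto C\langle\xi,a\rangle$, where $\xi$ is standard Gaussian in $\R^{(i+1)m}$. The Sudakov-Fernique inequality bounds its expected supremum by $C\sqrt m$. For $i=0$ we also use $\sup|F|\le|F(0)|+\sup F+\sup(-F)$ on the unit ball. By stationarity and the Borell-TIS inequality, for every $z\in\R^m$,
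\begin{equation}\label{eq:local}
\E\sup_{\|x-z\|\le1}\Lambda(x)\le C\sqrt m,\qquad\E[\Lambda(z)^4]\le Cm^2 .
\end{equation}

\medskip\noindent\emph{Step 2: trees.} Let $r_j=21^j$ for $j\ge0$. A \emph{$0$-tree rooted at $x$} is the one-point list $(x)$. A \emph{$(j+1)$-tree rooted at $x$} is the concatenation of a $j$-tree rooted at $x$ and a $j$-tree rooted at some $y$ with $r_j\le\|x-y\|\le5r_j$. We call $(x,y)$ a link of level $j$. A $j$-tree thus has $2^j$ points. They are connected by its links, of which $2^{j-1-i}$ have level $i$, for $0\le i<j$.

All points of a $j$-tree lie within $5\sum_{i<j}r_i\le r_j/4$ of the root. So the two halves of a $(j+1)$-tree are at distance at least $r_j/2$. Seen from any point of a $j$-tree, the other points therefore form groups of sizes $2^i$, $0\le i<j$, with the $i$-th group at distance at least $r_i/2$. Choose a jet variable $Z_x$ at each point $x$ of a $j$-tree $\mathcal T$. Then \eqref{eq:cov} gives
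\begin{equation}\label{eq:var}
\E\Big[\Big(\sum_{x\in\mathcal T}Z_x\Big)^2\Big]\le C2^j\Big(1+\sum_{i\ge0}2^ie^{-r_i/2}\Big)\le C2^j .
\end{equation}

For a threshold $A>0$, let $S_j$ be the set of roots of $j$-trees on which $\Lambda\ge A\sqrt m$ at every point. Then
\[
S_0=\{\Lambda\ge A\sqrt m\},\qquad S_{j+1}=\{x\in S_j:\ r_j\le\|x-y\|\le5r_j\text{ for some }y\in S_j\}.
\]
The $j$-trees rooted at $0$ form a compact set. Hence $S_j$ is a closed superlevel set of the continuous random field $x\mapsto\max_{\mathcal T}\min_{y\in\mathcal T}\Lambda(x+y)$, where the maximum is over these trees. This gives the measurability needed below.

\medskip\noindent\emph{Step 3: the sets $S_j$ are rare.} We claim that for each $B\ge1$ there is $A=A(p,B)$ such that
\begin{equation}\label{eq:rare}
\PP\big(\dist(x_0,S_j)\le3r_j\big)\le e^{-Bm2^j}\qquad\text{for all }m\in\N,\ j\ge0,\ x_0\in\R^m .
\end{equation}
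Let $\mathcal Z$ be a maximal $1$-separated subset of $\R^m$, and assign to each $x$ a point $z(x)\in\mathcal Z$ with $\|x-z(x)\|\le1$. By comparing volumes, a ball of radius $7r$ with $r\ge1$ contains at most $(15r)^m$ points of $\mathcal Z$.

Consider the $j$-trees $\mathcal T$ whose root is within $3r_j$ of $x_0$, and call $(z(x))_{x\in\mathcal T}$ the label of $\mathcal T$. There are at most $(15r_j)^m$ choices for the entry at the root. Along a link $(x,y)$ of level $i$ we have $\|z(x)-z(y)\|\le7r_i$, so $z(x)$ leaves at most $(15r_i)^m$ choices for $z(y)$. The logarithm of the number of labels is therefore at most
\[
m\ln(15r_j)+m\sum_{i<j}2^{j-1-i}\ln(15r_i)\le Cm2^j .
\]
Fix a label, and let $\Sigma$ be the supremum of $\sum_{x\in\mathcal T}\Lambda(x)$ over the trees with this label. By \eqref{eq:var}, $\Sigma$ is the supremum of a centered Gaussian process with variances at most $C2^j$. By \eqref{eq:local}, $\E\Sigma\le C2^j\sqrt m$. The event in \eqref{eq:rare} forces $\Sigma\ge A2^j\sqrt m$ for some label. For $A>C$, the Borell-TIS inequality and a union bound show that its probability is at most
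\[
\exp\Big(Cm2^j-\frac{(A-C)^2}{2C}\,m2^j\Big).
\]
This proves \eqref{eq:rare} once $A$ is large enough.

\medskip\noindent\emph{Step 4: the cutoff.} By \eqref{eq:rare} and the Borel-Cantelli lemma, almost surely $\dist(0,S_j)>3r_j$ for all large $j$. Fix such a realization. Then $\bigcap_jS_j=\emptyset$, so $S_0$ is the union of the sets $S_j\setminus S_{j+1}$.

Let $\mathcal C_j$ be a maximal subset of $S_j\setminus S_{j+1}$ whose points are at mutual distance at least $r_j$. The open balls of radius $r_j$ around its points cover $S_j\setminus S_{j+1}$. By the description of $S_{j+1}$ in Step 2, distinct points of $\mathcal C_j$ are in fact more than $5r_j$ apart. Fix a smooth $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[4,\infty)$. Define
\[
\chi_j(x)=\prod_{z\in\mathcal C_j}\eta\Big(\frac{\|x-z\|^2}{r_j^2}\Big),\qquad\chi=\prod_{j\ge0}\chi_j,\qquad\hat F=\chi F .
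\]
Near any point, at most one factor of $\chi_j$ differs from $1$. The operator norms of the derivatives of $x\mapsto\eta(\|x\|^2)$ are bounded independently of $m$. Hence $\|\nabla^i\chi_j\|_{\op}\le(C/r_j)^i$ for $0\le i\le p$.

For large $j$ we have $\chi_j=1$ on the ball of radius $r_j$ around $0$. The product defining $\chi$ is thus locally finite, and $\chi$ is smooth. The Leibniz rule gives
\[
\|\nabla^i\chi\|_{\op}\le\Big(\sum_{j\ge0}\frac C{r_j}\Big)^i\le C,\qquad0\le i\le p .
\]
The function $\chi$ vanishes in a neighborhood of $S_0$, and $\Lambda<A\sqrt m$ outside $S_0$. Therefore $\|\nabla^i\hat F\|_{\op}\le CA\sqrt m$ on $\R^m$ for $0\le i\le p$.

\medskip\noindent\emph{Step 5: the error of the cutoff.} Let $E=\bigcup_j\{x:\dist(x,S_j)\le3r_j\}$. Near every point outside $E$ we have $\chi=1$. The Hilbert-Schmidt norm of an $m\times m$ matrix is at most $\sqrt m$ times its operator norm. So
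\[
\max_{0\le i\le2}\|\nabla^i(F-\hat F)(x)\|\le\Theta(x):=C\sqrt m\,\Lambda(x)\mathbf 1_E(x).
\]
By \eqref{eq:rare}, $\PP(x\in E)\le2e^{-Bm}$. The Cauchy-Schwarz inequality and \eqref{eq:local} give $\E[\Theta(x)^2]\le Cm^2e^{-Bm/2}$, where $C$ depends on neither $A$ nor $B$. Choose $B=B(p,\delta)$ so that this is at most $\delta^2$ for all $m\ge1$. The lemma follows with $A_*=CA(p,B)$. \qed

\end{document}
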